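# Tensor Gaussian Process Solvers for PDEs: Exact Convergence Exponents and the Cost of the Factor Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor Gaussian process solver (TGPS) of Yuan et al. (2025) builds the solution of a nonlinear PDE from one-dimensional kernel factors, in CP or tensor-ring format, and penalizes the squared norms of the factors. Its known guarantee covers the CP format and gives no rate. We prove rates for both formats, with explicit ranks and inducing sets. Consider an equation of order $m$, kernels of smoothness $m+\rho$, and $M$ random collocation points. A low-rank solution is recovered at the one-dimensional rate $(\log M/M)^\rho$ in every dimension. For an arbitrary solution in the tensor-product kernel space and an equation of polynomial degree $q$, the rate is $M^{-\rho/(1+q\sigma)}$ up to logarithms, with an explicit $\sigma$ for each format. For the Poisson equation we prove matching lower bounds. They show that the factor penalty is suboptimal, and that the tensor ring is strictly better than CP in dimensions three and higher. Penalizing the norm of the assembled function instead keeps the least-squares updates and gives the rate $(\log M/M)^\rho$ for every solution in the space.

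## 1 Introduction

Gaussian process (GP) and kernel solvers look for a function of small norm in a reproducing kernel Hilbert space (RKHS) that satisfies a PDE at collocation points (Chen et al., 2021). Their cost grows quickly with the number $M$ of points. Yuan et al. (2025) reduce this cost by combining one-dimensional GPs through a CP or tensor-ring (TR) decomposition, which they train by alternating least squares (ALS).

Their main guarantee, Lemma 4.4, concerns the CP format. For each $\varepsilon>0$, a large enough rank and a suitable tolerance make the error $\lesssim\varepsilon$ as the fill distance $h$ tends to zero. The proof gives a bound of the form $C(\varepsilon)h^\nu+\varepsilon$, but controls neither $C(\varepsilon)$ nor the rank. It also uses the coordinates of all collocation points as inducing points. Moreover, $h\gtrsim M^{-1/d}$, so the first term deteriorates with the dimension $d$ even for a solution of rank one.

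We replace this guarantee by rates and determine when they are sharp.

**Rates:** For quasilinear equations, we bound the error in both formats and for both the constrained and the penalized training problem (Theorem 5). Low-rank solutions are recovered at the rate $(\log M/M)^\rho$. For polynomial equations, every solution in the RKHS is recovered at an explicit algebraic rate. The kernels need only $\rho\ge1$ derivatives beyond the order of the equation, whereas the earlier assumptions require $\rho>d/2$.

**Lower bounds:** For the Poisson equation and fine inducing sets, our exponents are exact in both formats and every dimension (Theorem 7). For example, with Matérn-5/2 kernels and $d=6$, the worst-case interior $H^2$ error is $M^{-32/57}$ for CP and $M^{-8/11}$ for TR, up to logarithms. The best possible exponent is $1$.

**Algorithm:** The loss is caused by the factor penalty. A different penalty, compatible with ALS, attains $(\log M/M)^\rho$ for every solution in the RKHS, including for nonlinear equations.

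## 2 Background

Let $d\ge2$ and $Q=[0,1]^d$. Let $\Omega\subset Q$ be a Lipschitz domain, and let $\Gamma\subset\partial\Omega$ have positive surface measure. We consider
$$\mathcal P(u)=a\ \text{ in }\Omega,\qquad \mathcal B(u)=b\ \text{ on }\Gamma. \tag{1}$$

**Residuals.** Write $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms of the normalized volume and surface measures. The residual of $u$ is
$$\mathcal E(u)=\big(\|\mathcal P(u)-a\|_\Omega^2+\|\mathcal B(u)-b\|_\Gamma^2\big)^{1/2}.$$
A *design* consists of $M$ points in $\Omega$ and $M$ points in $\Gamma$, with weights $\lambda_j\ge0$. The weights equal $1$ unless stated otherwise. Put $\|f\|_{\Omega,M}^2=\frac1M\sum_j\lambda_jf(x_j)^2$, summing over the interior points, and define $\|f\|_{\Gamma,M}$ likewise. Using these seminorms in $\mathcal E$ gives the empirical residual $\mathcal E_M$.

**Kernel spaces.** Let $\kappa_i$ be a kernel on $[0,1]$ with RKHS $\mathcal G^i$, and let $\mathcal U=\mathcal G^1\otimes\cdots\otimes\mathcal G^d$ be the Hilbert tensor product. The solvers of Chen et al. (2021) and Xu et al. (2025) minimize the RKHS norm of $u$ subject to a constraint on $\mathcal E_M(u)$.

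## 3 Our Method

### 3.1 Model

We use the model of Yuan et al. A TR representation of rank at most $R$ is
$$u(x)=\operatorname{tr}\big(F^1(x_1)\cdots F^d(x_d)\big),$$
where the cores $F^i$ are matrices with at most $R$ rows and columns and entries in $\mathcal G^i$. A CP representation $u=\sum_{r\le R}\prod_if^i_r(x_i)$ is the case of diagonal cores.

Let $\|F^i\|^2$ be the sum of the squared $\mathcal G^i$-norms of the entries of $F^i$. The factor penalty is $J$ below, and we also use a normalized version:
$$J(F)=\sum_{i=1}^d\|F^i\|^2,\qquad \operatorname{size}(F)=\big(J(F)/d\big)^{d/2}.$$

In training, the entries of $F^i$ lie in $\operatorname{span}\{\kappa_i(\cdot,z):z\in Z_i\}$. We allow any finite inducing sets $Z_i\subset[0,1]$ of fill distance at most $1/N$. The two training problems are
$$\text{minimize } J(F)\ \text{ subject to }\ \mathcal E_M(u)\le\delta, \tag{2}$$
$$\text{minimize } J(F)+\alpha\,\mathcal E_M(u)^2. \tag{3}$$

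### 3.2 Algorithm

We also study the *modified problems*, in which $J(F)$ in (2) or (3) is replaced by $\|u\|_{\mathcal U}^2$. When all cores but one are fixed, $u$ is linear in the remaining core, so this penalty is a positive semidefinite quadratic form in it. After linearizing the equation, each ALS step is therefore still a linear least-squares problem with the same unknowns.

For CP, let $\mathbf H_i$ be the matrix of inducing values and $\mathbf K_i=\kappa_i(Z_i,Z_i)$. With $\circ$ denoting the entrywise product, the penalty is
$$\|u\|_{\mathcal U}^2=\mathbf 1^\top\big[(\mathbf H_1^\top\mathbf K_1^{-1}\mathbf H_1)\circ\cdots\circ(\mathbf H_d^\top\mathbf K_d^{-1}\mathbf H_d)\big]\mathbf 1 .$$
Sets of bounded rank need not be closed. For the modified problems we therefore accept any feasible point whose objective is within $1$ of the infimum.

## 4 Theoretical Analysis

**Assumption 1.** There are integers $\beta>m\ge1$ for which the following hold. We set $\rho=\beta-m$.

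- **(A1)** Each $\mathcal G^i$ embeds continuously in $H^\beta(0,1)$.
- **(A2)** With $Du$ denoting the list of derivatives of $u$ of order at most $m-1$,
$$\mathcal P(u)=\sum_{|\nu|=m}c_\nu(x,Du)\,\partial^\nu u+c_0(x,Du),\qquad \mathcal B(u)=c_\Gamma(x,Du).$$
The coefficients are smooth for $x\in Q$ and all values of $Du$.
- **(A3)** Equation (1) has a solution $u^*\in\mathcal U$ with $\|u^*\|_{\mathcal U}\le r_0$.

The equation has *degree $q\ge1$* if $\mathcal P$ and $\mathcal B$ are polynomials of degree at most $q$ in $u$ and its derivatives. All five benchmark equations of Yuan et al. satisfy (A2) with $m=2$ and $q\le3$. The Matérn kernel of index $\beta-\frac12$ satisfies (A1), and the squared exponential kernel does so for every $\beta$.

Constants in $\lesssim$ may depend on $d,m,\beta,r_0$, the kernels, the domain, the operators, and the constant $C_*$ in (4). They never depend on $M,N,R$. The symbol $\lessapprox$ also hides a fixed power of the logarithm of the large parameter in question.

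We first bound the size of a good approximation, in addition to its rank. Let $n=\lfloor d/2\rfloor$ and
$$\sigma_{\rm CP}=\frac{(d-1)^2}{2(d\beta-m)},\qquad
\sigma_{\rm TR}=\begin{cases}\dfrac{n}{2(\beta+\rho)},&d\text{ even},\\[2mm]
\dfrac{n^2}{2n\beta+(2n-1)\rho},&d\text{ odd},\ \beta\le dm,\\[2mm]
\dfrac{n(n+1)}{2(d\beta-m)},&d\text{ odd},\ \beta\ge dm.\end{cases}$$
We write $\sigma$ for the value in the format under discussion. One has $\sigma_{\rm TR}\le\sigma_{\rm CP}<(d-1)/(2\beta)$, and the first inequality is strict for $d\ge3$.

**Lemma 2 (Expressivity).** *Assume (A1). Let $\|u\|_{\mathcal U}\le r_0$ and $0<\varepsilon\le1$. There is $v$ with $\|v\|_{\mathcal U}\le r_0$ and $\|u-v\|_{H^m(Q)}\le\varepsilon$ that has, in either format, a representation of rank $\lessapprox\varepsilon^{-1/\rho}$ and size $\lessapprox\varepsilon^{-\sigma}$. Its CP rank is $\lesssim\varepsilon^{-1/\beta}$.*

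Next we replace the fill distance by a measure of accuracy adapted to the residuals. Let $\langle t\rangle=1+|t|$. Let $\mathcal V$ be the space of real functions on the torus $(\mathbb R/2\mathbb Z)^d$ with finite norm
$$\|f\|_{\mathcal V}^2=\sum_{k\in\mathbb Z^d}w(k)^2|\hat f(k)|^2,\qquad w(k)=\frac{\prod_i\langle k_i\rangle^{\rho+1}}{\max_i\langle k_i\rangle}.$$
Fix $C_*\ge2$. A design is *$\eta$-accurate* if, for $X\in\{\Omega,\Gamma\}$ and all $f\in\mathcal V$,
$$\|f\|_X\le C_*\big(\|f\|_{X,M}+\eta\|f\|_{\mathcal V}\big),\qquad \|f\|_{X,M}\le C_*\big(\|f\|_X+\eta\|f\|_{\mathcal V}\big). \tag{4}$$

**Lemma 3 (Designs).**

*(a) Let $\Omega$ be the cube and $\Gamma$ a union of faces. For large $M$, independent uniform points are $\eta$-accurate with $\eta=C(\log M/M)^\rho$, with probability at least $1-1/M$.*

*(b) For general $\Omega$ and $\Gamma$, the same holds for independent points drawn from the densities $p$ of Appendix C, with weights $\lambda_j=1/p(x_j)$.*

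*(c) Any points of fill distance at most $h$ in $\Omega$ and in $\Gamma$ are $Ch^{1/2}$-accurate if $\lambda_j/M$ is the normalized measure of the Voronoi cell of $x_j$. If these $\lambda_j$ lie in $[C_*^{-2},C_*^2]$, they can be replaced by $1$.*

**Lemma 4 (Oracle inequality).** *Under Assumption 1, there are a constant $C_0$ and a nondecreasing function $\omega$ with the following property. Let the design be $\eta$-accurate. Let $\|v\|_{\mathcal U}\le r_0$, and suppose $v$ has a representation of rank at most $R$ and size at most $B$, where $B\ge1$. Take*
$$\delta\ge C_0\big(\|v-u^*\|_{H^m(Q)}+N^{-\rho}+\eta\big),\qquad \alpha=dB^{2/d}/\delta^2 .$$
*Then (2) and (3) have minimizers, and every minimizer $u^\dagger$ satisfies*
$$\|u^\dagger\|_{\mathcal U}\le2^{d/2}B,\qquad \mathcal E(u^\dagger)\lesssim\delta+\eta\,\omega(2^{d/2}B).$$
*For an equation of degree $q$, one can take $\omega(t)=C(1+t)^q$.*

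**Theorem 5 (Convergence rates).** *Let Assumption 1 hold, let the design be $\eta$-accurate with $\eta\le1/2$, and let $N\ge\eta^{-1/\rho}$. In either format, for both the constrained and the penalized problem, with $\delta$ and $\alpha$ as given in Appendix D, every minimizer satisfies the following.*

*(i) If $u^*$ has a representation of rank at most $R$ and size at most $B$, then*
$$\mathcal E(u^\dagger)\le C(B)\,\eta .$$

*(ii) If the equation has degree $q$ and $R\ge C\eta^{-1/\rho}$, then for every $u^*$ as in (A3),*
$$\mathcal E(u^\dagger)\lessapprox\eta^{1/(1+q\sigma)} .$$

*(iii) For the modified problems with $R\ge C\eta^{-1/\beta}$, and every $u^*$ as in (A3),*
$$\mathcal E(u^\dagger)\lesssim\eta .$$

With the random designs of Lemma 3, parts (i) and (iii) give $(\log M/M)^\rho$. Part (ii) gives $M^{-\rho/(1+q\sigma)}$ up to logarithms. This improves on $M^{-\rho/d}$, the best that a bound $h^\rho$ can give, whenever $q\le2\beta$. For a non-polynomial equation, Lemmas 2 and 4 still give $\mathcal E(u^\dagger)\to0$ if we let $\varepsilon\to0$ slowly enough as $\eta\to0$.

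Residual bounds become error bounds through stability. Batlle et al. (2025) and Yuan et al. assume an estimate of the form
$$\|u-u^*\|_{H^l(\Omega)}\le C\,\mathcal E(u) \tag{5}$$
on bounded sets. In (i) and (iii), $u^\dagger$ stays bounded in $\mathcal U$, so (5) on bounded subsets of $\mathcal U$ gives the same rates for the $H^l$ error. For (ii) we need (5) with a uniform constant. This holds, for example, for the nonlinear elliptic benchmark $-\Delta u+u^3=a$.

**Proposition 6.** *Let $\mathcal P(u)=-\Delta u+\tau(u)$ on the cube, with $\tau$ smooth and nondecreasing and with Dirichlet data on $\partial Q$. Then (5) holds with $l=0$ and one constant for all $u\in\mathcal U$. If $\tau=0$, then also $\|u-u^*\|_{H^2(Q')}\lesssim\mathcal E(u)$, where $Q'=[\frac14,\frac34]^d$.*

Finally, we show that the rates are sharp.

**Theorem 7 (Lower bounds).** *Consider the Poisson equation on the cube with Dirichlet data. Let $\mathcal G^i=H^\beta(0,1)$ with equivalent norms, where $\beta\ge3$ and $\rho=\beta-2$.*

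*(a) Fix any $M$ interior points and any rule that computes $u^\dagger$ from $b$ and the values of $a$ at these points. Some rank-one $u^*$ with $\|u^*\|_{\mathcal U}\le1$ has $\|u^\dagger-u^*\|_{H^2(Q')}\gtrsim M^{-\rho}$. For independent uniform points, the bound is $\gtrsim(\log M/M)^\rho$ with probability $1-o(1)$.*

*(b) For either format and each large $M$, there is $u^*$ with $\|u^*\|_{\mathcal U}\le1$ such that the following holds with probability $1-o(1)$ over independent uniform points. For all $\delta\ge0$, $\alpha>0$ and $R\ge1+\log M$, and all inducing sets containing $0$ and $1$ with $N\ge M^C$, every minimizer of (2) or (3) satisfies*
$$\|u^\dagger-u^*\|_{H^2(Q')}\gtrapprox M^{-\rho/(1+\sigma)} .$$

By Theorem 5(ii) and Proposition 6, $\rho/(1+\sigma)$ is thus the exact worst-case exponent in this setting, for both the residual and the interior $H^2$ error. It is of order $1/d$ as $d\to\infty$ in both formats. The modified problems have exponent $\rho$ in every dimension. By part (a), their rate is optimal for uniform random points, including the logarithm.

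The proofs are in Appendices A–E.

## 5 Related Work

Batlle et al. (2025) derive fill-distance rates for the solver of Chen et al. (2021) from stability, a sampling inequality and norm minimality. Xu et al. (2025) and Yuan et al. (2025) follow the same plan, and so does our upper bound. From Yuan et al. we also take the idea of interpolating each factor separately, and the bound $\|u\|_{\mathcal U}\le\operatorname{size}(F)$ for CP.

Among other analyses, Wenzel et al. (2022) gain a dimension-independent factor for linear equations through greedy point selection. Bacchetta et al. (2026) prove convergence without uniqueness of the solution. Gaudlitz and Wang (2026) and Brogat-Motte et al. (2026) obtain statistical rates from noisy data. None of these treats low-rank models.

The proof of Lemma 3 is the standard leverage-function argument (Bach, 2017; see also Krieg and Ullrich, 2021), applied to a space that contains the nonlinear residuals. The absence of $d$-dependent logarithms is familiar from energy-norm sparse grids (Bungartz and Griebel, 2004; for kernels, Griebel and Harbrecht, 2025). Schneider and Uschmajew (2014) and Bachmayr et al. (2021) bound tensor ranks through hyperbolic-cross blocks. Lemma 2 uses such blocks to bound the penalty.

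It is known that the CP factor penalty acts as an $\ell^{2/d}$ penalty on the rank-one terms (Bazerque et al., 2013; Lacroix et al., 2018). Our lower bound uses the sign-counting method of Warren (1968) and Maurey's sampling argument (Pisier, 1981). To our knowledge, the rates for TGPS, the exponents $\sigma$, and the matching lower bounds of Theorem 7(b) are new.

## 6 Conclusion

TGPS recovers low-rank solutions at the one-dimensional rate. On the whole tensor-product RKHS, its factor penalty lowers the exponent by an amount that we have determined exactly for the Poisson equation, and the loss is smaller for TR than for CP. Penalizing the assembled function removes the loss and keeps the ALS structure.

## References

- Bacchetta, Ehring, Haasdonk (2026). On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276.
- Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
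- Bachmayr, Nouy, Schneider (2021). Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.
- Batlle, Chen, Hosseini, Owhadi, Stuart (2025). Error analysis of kernel/GP methods for nonlinear and parametric PDEs. *J. Comput. Phys.* 520.
- Bazerque, Mateos, Giannakis (2013). Rank regularization and Bayesian inference for tensor completion and extrapolation. *IEEE Trans. Signal Process.* 61.
- Brogat-Motte, Bona-Pellissier, Meanti, Rosasco (2026). Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.
- Bungartz, Griebel (2004). Sparse grids. *Acta Numerica* 13.
- Chen, Hosseini, Owhadi, Stuart (2021). Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.* 447.
- Gaudlitz, Wang (2026). Bernstein–von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124.
- Griebel, Harbrecht (2025). Kernel interpolation in Sobolev spaces of hybrid regularity. arXiv:2512.12684.
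- Grisvard (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman.
- Krieg, Ullrich (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21.
- Lacroix, Usunier, Obozinski (2018). Canonical tensor decomposition for knowledge base completion. arXiv:1806.07297.
- Narcowich, Ward, Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–81.
- Schneider, Uschmajew (2014). Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. *J. Complexity* 30.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- Wenzel, Winkle, Santin, Haasdonk (2022). Adaptive meshfree approximation for linear elliptic partial differential equations with PDE-greedy kernel methods. arXiv:2207.13971.
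- Xu, Long, Xu, Yang, Zhe, Owhadi (2025). Toward efficient kernel-based solvers for nonlinear PDEs. *ICML*.
- Yuan, Xu, Chen, Xu, Owhadi, Zhe (2025). Tensor Gaussian processes: efficient solvers for nonlinear PDEs. arXiv:2510.13772.

# Appendix

## A Bounds on Norms and Projections

The first lemma holds for cores with entries in arbitrary Hilbert spaces.

**Lemma A.1.**

*(a) A tensor with representation $F$ is a sum of elementary tensors whose norms add up to at most $\prod_i\|F^i\|\le\operatorname{size}(F)$. In particular, $\|u\|_{\mathcal U}\le\operatorname{size}(F)$.*

*(b) The cores can be rescaled so that $\operatorname{size}(F)=\prod_i\|F^i\|$, without changing the tensor or this product.*

*(c) A sum of $p$ tensors of size at most $B$ has a representation in the same format of size at most $p^{d/2}B$. The ranks add.*

*Proof.* Let $N_i$ be the matrix of norms of the entries of $F^i$. Expanding the trace gives elementary tensors of total norm $\operatorname{tr}(N_1\cdots N_d)\le\prod_i\|N_i\|_{\rm F}=\prod_i\|F^i\|$. The AM–GM inequality completes (a), and its equality case gives (b). For (c), use block-diagonal cores, under which $J$ adds. ∎

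If $f\in H^\beta(0,1)$ vanishes on a set of fill distance at most $h\le1$, then
$$\|f^{(s)}\|_{L^2}\lesssim h^{\beta-s}\|f\|_{H^\beta}\qquad(0\le s<\beta). \tag{6}$$
This is the zeros inequality of Narcowich et al. (2005). It is trivial when $h$ is bounded below.

Let $\Pi_i$ be the orthogonal projection of $\mathcal G^i$ onto $\operatorname{span}\{\kappa_i(\cdot,z):z\in Z_i\}$, and let $\Pi=\bigotimes_i\Pi_i$. Applying $\Pi_i$ to the entries of $F^i$ represents $\Pi u$ within the training model, with no increase in rank or size. The function $f-\Pi_if$ vanishes on $Z_i$, and
$$I-\Pi=\sum_i\Pi_1\otimes\cdots\otimes\Pi_{i-1}\otimes(I-\Pi_i)\otimes I\otimes\cdots\otimes I .$$
Norms of Hilbert-space operators multiply under tensor products. Hence (6) gives
$$\|u-\Pi u\|_{H^m(Q)}\lesssim N^{-\rho}\|u\|_{\mathcal U},\qquad \|u-\Pi u\|_{C^m(Q)}\lesssim N^{-1/2}\|u\|_{\mathcal U}. \tag{7}$$
The second bound also uses $\|f\|_\infty^2\lesssim\|f\|_{L^2}\|f\|_{H^1}$ on $(0,1)$.

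## B Proof of Lemma 2

**Step 1: blocks.** Let $V^i_j=\operatorname{span}\{\kappa_i(\cdot,z):z\in2^{-j}\mathbb Z\cap[0,1]\}$. Put $W^i_0=V^i_0$ and $W^i_j=V^i_j\ominus V^i_{j-1}$ for $j\ge1$. Then $\dim W^i_j\le2^{j+1}$. Also $\mathcal G^i=\bigoplus_jW^i_j$, since a continuous function that vanishes at all dyadic points is zero.

Decompose $u=\sum_{\mathbf j\in\mathbb N_0^d}u_{\mathbf j}$ orthogonally, with $u_{\mathbf j}\in\bigotimes_iW^i_{j_i}$. For $j\ge1$, functions in $W^i_j$ vanish on the grid of level $j-1$. By (6),
$$\|u_{\mathbf j}\|_{H^m(Q)}\lesssim2^{-\phi(\mathbf j)},\qquad \phi(\mathbf j):=\beta|\mathbf j|_1-m|\mathbf j|_\infty\ge\rho|\mathbf j|_1 .$$
At most $(L+1)^d$ indices satisfy $\phi(\mathbf j)\le L$. So the orthogonal projection $v=\sum_{\phi(\mathbf j)\le L}u_{\mathbf j}$ has $H^m$ error $\lesssim(L+1)^d2^{-L}$. This is at most $\varepsilon$ for some $L$ with $2^L\lessapprox1/\varepsilon$.

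By Lemma A.1(c), it suffices to represent each block with size $\lesssim2^{\sigma\phi(\mathbf j)}$ and a suitable rank. Fix $\mathbf j$, and label the coordinates cyclically by $\mathbb Z_d$ so that $j_0=|\mathbf j|_\infty$. Put $K_i=\dim W^i_{j_i}$. In orthonormal bases, write $u_{\mathbf j}=\sum_{\mathbf a}T_{\mathbf a}\bigotimes_ig^i_{a_i}$. The Euclidean norm of $T$ satisfies $|T|\le r_0$.

**Step 2: CP format.** Let $s=\sum_{i\ne0}j_i$. Summing over $a_0$ first writes $u_{\mathbf j}$ as a sum of $p=\prod_{i\ne0}K_i\lesssim2^s$ orthogonal rank-one terms. Their norms $t_r$ satisfy $\sum t_r^2=|T|^2$. Balancing the factors within each term and using Hölder's inequality gives size
$$\Big(\sum_rt_r^{2/d}\Big)^{d/2}\le p^{(d-1)/2}|T| .$$
Since $j_0\ge s/(d-1)$, we have $\phi(\mathbf j)=\rho j_0+\beta s\ge s(d\beta-m)/(d-1)$. Thus the size is $\lesssim2^{\sigma_{\rm CP}\phi(\mathbf j)}$.

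The CP rank of $v$ is $\lessapprox\varepsilon^{-(d-1)/(d\beta-m)}$. This is $\lesssim\varepsilon^{-1/\beta}$ because $(d-1)/(d\beta-m)<1/\beta$.

**Step 3: TR format.** Choose a center $c\in\mathbb Z_d$. We store $T$ in core $c$ and send every other index to $c$ along a shortest path. The other vertices form two arms, $c+1,\dots,c+n$ and $c-1,\dots,c-(d-1-n)$. The edge between the ends of the arms gets rank one.

Core $c+t$ has rows indexed by $(a_{c+t},\dots,a_{c+n})$ and columns indexed by $(a'_{c+t+1},\dots,a'_{c+n})$. Its entry is $g^{c+t}_{a_{c+t}}$ when the shared indices agree, and zero otherwise. Its squared norm is $K_{c+t}\cdots K_{c+n}$. The other arm is treated symmetrically. The central core has entries $\sum_{a_c}T_{\mathbf a}g^c_{a_c}$, indexed by the multi-indices of the two arms, and its norm is $|T|$.

These cores represent $u_{\mathbf j}$ with ranks $\lesssim2^{|\mathbf j|_1}\le2^{\phi(\mathbf j)/\rho}$. By Lemma A.1(b), we obtain size $|T|\prod_iK_i^{\operatorname{dist}(i,c)/2}$, where $\operatorname{dist}$ is distance on the cycle. It remains to prove
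$$\min_c\sum_i\operatorname{dist}(i,c)\,j_i\le2\sigma_{\rm TR}\,\phi(\mathbf j). \tag{8}$$

**Step 4: choice of the center.** Suppose $y\in[0,\infty)^{\mathbb Z_d}$ has $\sum_cy_c=1/(2\sigma_{\rm TR})$, and that $Y(i):=\sum_cy_c\operatorname{dist}(i,c)$ satisfies $Y(0)\le\rho$ and $Y(i)\le\beta$ for all $i$. Averaging over $c$ with weights $y_c$ then gives (8). Let $e_c$ denote the unit vectors, and represent vertices by integers with $|i|\le n$.

- For $d=2n$, take $y=(\beta e_0+\rho e_n)/n$. Then $Y(i)=(\beta|i|+\rho(n-|i|))/n$.
- For $d=2n+1$ and $\beta\le dm$, take $y=y'e_0+y''(e_n+e_{-n})$, with $y''=\rho/(2n)$ and $y'=(\beta-y'')/n$. Then $Y(0)=\rho$, and $Y(i)=y'|i|+y''(d-2|i|)$ for $i\ne0$. The condition $\beta\le dm$ is equivalent to $y'\ge2y''$, so $Y(i)\le Y(n)=\beta$.
- For $d=2n+1$ and $\beta\ge dm$, take $y=\frac{\beta-dm}{n(n+1)}\mathbf 1+m(2e_0+e_n+e_{-n})$. Since $\sum_c\operatorname{dist}(i,c)=n(n+1)$, we get $Y(0)=\rho$ and $Y(i)=\beta$ for $i\ne0$.

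The three values of $\sum_cy_c$ are
$$\frac{\beta+\rho}{n},\qquad \frac{2n\beta+(2n-1)\rho}{2n^2},\qquad \frac{d\beta-m}{n(n+1)},$$
as required. ∎

## C Proof of Lemma 3

**Step 1: the space $\mathcal V$.** Write $H^{\mathbf s}=\bigotimes_iH^{s_i}$ and $\mathbf s^i=(\rho+1)\mathbf 1-e_i$. The weight $w$ is the minimum of the Fourier weights of the periodic spaces $H^{\mathbf s^i}$, so each of these embeds in $\mathcal V$. Conversely, splitting frequencies according to a largest coordinate writes $f\in\mathcal V$ as $\sum_if_i$ with $\|f_i\|_{H^{\mathbf s^i}}\lesssim\|f\|_{\mathcal V}$.

Higher-order reflection and a cutoff give an extension operator from $(0,1)$ to $\mathbb R/2\mathbb Z$ that is bounded on $H^s$ for all integers $0\le s\le\beta$. Let $E$ be its $d$-th tensor power. By the splitting above,
$$\|Eg\|_{\mathcal V}\lesssim\|g\|_{H^{\mathbf s^i}(Q)},\qquad \|E(f|_Q)\|_{\mathcal V}\lesssim\|f\|_{\mathcal V},\qquad \|Eg\|_{L^2}\lesssim\|g\|_{L^2(Q)}. \tag{9}$$

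Where $|k_i|$ is largest, $w(k)=\langle k_i\rangle^\rho P$ with $P=\prod_{j\ne i}\langle k_j\rangle^{\rho+1}$. Comparison with an integral gives $\sum_{k_i}(1+\eta^2P^2\langle k_i\rangle^{2\rho})^{-1}\lesssim(\eta P)^{-1/\rho}$. Since $P^{-1/\rho}$ is summable over the remaining indices,
$$\sum_k\frac1{1+\eta^2w(k)^2}\lesssim\eta^{-1/\rho}. \tag{10}$$

**Step 2: the leverage function.** Let $\mu$ be the normalized measure on $\Omega$ or $\Gamma$. Give $\mathcal V$ the Hilbert norm $[f]^2=\|f\|_{L^2(\mu)}^2+\eta^2\|f\|_{\mathcal V}^2$. Let $z_x$ represent evaluation at $x$ in this norm. Put $\mathcal L(x)=[z_x]^2$ and $\Sigma=\int z_x\otimes z_x\,d\mu$.

Let $G$ be the operator defined by $\langle Gf,f\rangle_{\mathcal V}=\|f\|_{L^2(\mu)}^2$. Then $\Sigma=(G+\eta^2)^{-1}G$. In the original inner product, $\Sigma$ is therefore bounded above by both $I$ and $\eta^{-2}G$. The real trigonometric orthonormal basis of $\mathcal V$ has sup norms at most $\sqrt2/w(k)$. Taking the trace in this basis and using (10) gives
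$$\int\mathcal L\,d\mu=\operatorname{tr}\Sigma\le\sum_k\min\{1,2\eta^{-2}w(k)^{-2}\}\lesssim\eta^{-1/\rho}.$$
In case (b), take the density $p=\mathcal L/\int\mathcal L\,d\mu$ with respect to $\mu$. Then
$$\mathcal L\le n_\eta\,p,\qquad n_\eta:=C\eta^{-1/\rho}. \tag{11}$$

In case (a), (11) holds with $p=1$. For the interior, apply Cauchy–Schwarz to the Fourier series of $E(f|_Q)$. By (9) and (10), $f(x)^2\lesssim\eta^{-1/\rho}[f]^2$ on $Q$.

For a face, let $w_{d-1}$ be the weight in $d-1$ variables. Then $w(k',k_d)\ge w_{d-1}(k')\langle k_d\rangle^\rho$. By Cauchy–Schwarz in $k_d$, restriction to a hyperplane $x_d=\text{const}$ maps $\mathcal V$ boundedly into its $(d-1)$-dimensional version. The interior bound in dimension $d-1$ now applies on each face.

**Step 3: concentration.** We use Theorem 7.3.1 of Tropp (2015). Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le b_0$ and $\sum\mathbb EX_j^2\preceq V$, and put $v=\|V\|$. For $t\ge\sqrt v+b_0/3$,
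$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+b_0t/3}\Big).$$

Work in the norm $[\cdot]$. Put $Y_j=z_{x_j}\otimes z_{x_j}/(Mp(x_j))$ and $X_j=Y_j-\Sigma/M$. By (11), we can take $b_0=n_\eta/M$ and $V=b_0(\Sigma+e\otimes e)$, where $e$ is any unit vector. Then $b_0\le v\le2b_0$ and $\operatorname{tr}V/v\le n_\eta+1$.

Choose $\eta$ so that $n_\eta=M/(100\log M)$. Apply the inequality to compressions onto increasing finite-dimensional subspaces that contain $e$, and pass to the limit. For large $M$,
$$\mathbb P\Big(\Big\|\sum_jY_j-\Sigma\Big\|>\tfrac12\Big)\le8(n_\eta+1)e^{-M/(18n_\eta)}\le\frac1{2M}.$$
Outside this event, $\big|\|f\|_{X,M}^2-\|f\|_X^2\big|\le\frac12[f]^2$ for all $f\in\mathcal V$, which implies (4). A union bound over $X=\Omega,\Gamma$ proves (a) and (b).

**Step 4: part (c).** Since $w(k)\ge\prod_i\langle k_i\rangle$, Cauchy–Schwarz gives $|f(x)-f(y)|\lesssim|x-y|^{1/2}\|f\|_{\mathcal V}$. The function equal to $f(x_j)$ on the cell of $x_j$ has $L^2(\mu)$ norm $\|f\|_{X,M}$, and it is uniformly within $Ch^{1/2}\|f\|_{\mathcal V}$ of $f$. So $\|f\|_X$ and $\|f\|_{X,M}$ differ by at most this amount. Replacing weights in $[C_*^{-2},C_*^2]$ by $1$ changes $\|f\|_{X,M}$ by a factor of at most $C_*$. ∎

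## D Proofs of Lemma 4, Theorem 5 and Proposition 6

**Step 1: residuals lie in $\mathcal V$.** Let $\mathbf s$ have integer entries $s_i\ge1$, let $c$ be smooth, and let the components of $g$ have $H^{\mathbf s}(Q)$ norm at most $t$. We claim that $\|c(\cdot,g)\|_{H^{\mathbf s}(Q)}$ is bounded by a function of $t$, and by $C(1+t)^q$ if $c$ has degree $q$ in $g$. By density and weak compactness we may assume that $g$ is smooth.

For $\nu\le\mathbf s$, the chain rule writes $\partial^\nu[c(x,g)]$ as a sum of terms
$$(\partial c)(x,g)\prod_l\partial^{\nu^l}g_{j_l},\qquad \sum_l\nu^l\le\nu .$$
Here $\partial c$ is a partial derivative of $c$ with one $g$-derivative for each factor of the product. The sets $I_l=\{i:\nu^l_i=s_i\}$ are disjoint.

Apply the embedding $H^1\subset L^\infty$ in each variable outside $I_l$. It bounds $|\partial^{\nu^l}g_{j_l}|$ by a function of $(x_i)_{i\in I_l}$ with $L^2$ norm $\lesssim t$. These majorants depend on disjoint variables, so their $L^2$ norms multiply. Together with $\|g\|_\infty\lesssim t$, this proves the claim.

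By (A1), $\mathcal U$ embeds in $H^{\beta\mathbf 1}(Q)$, so $Du\in H^{(\rho+1)\mathbf 1}$. If $|\nu|=m$ and $\nu_i\ge1$, then $\partial^\nu u\in H^{\mathbf s^i}$. Apply the claim and (9) to each term in (A2). This gives
$$\|E\mathcal P(u)\|_{\mathcal V}+\|E\mathcal B(u)\|_{\mathcal V}\le\omega(\|u\|_{\mathcal U}),$$
with $\omega\ge1$ as in Lemma 4. Since $a=\mathcal P(u^*)$ and $b=\mathcal B(u^*)$, (4) yields, for every $u\in\mathcal U$,
$$\mathcal E(u)\lesssim\mathcal E_M(u)+\eta\,\omega(\|u\|_{\mathcal U}),\qquad \mathcal E_M(u)\lesssim\mathcal E(u)+\eta\,\omega(\|u\|_{\mathcal U}). \tag{12}$$

**Step 2: a feasible point.** Both $\Pi v$ and $u^*$ have $\mathcal U$-norm at most $r_0$, so they are bounded in $C^m(Q)$. The mean value theorem and the trace theorem give $\mathcal E(\Pi v)\lesssim\|\Pi v-u^*\|_{H^m(Q)}$. By (7) and (12), $\mathcal E_M(\Pi v)\le\delta$ if $C_0$ is large enough. The projected cores have $J\le dB^{2/d}$.

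**Step 3: the minimizers.** Both problems are finite-dimensional, with continuous coercive objectives and nonempty closed feasible sets. So minimizers exist. In either problem, comparison with $\Pi v$ gives
$$J(F^\dagger)\le2dB^{2/d},\qquad \mathcal E_M(u^\dagger)\le\sqrt2\,\delta .$$
Lemma A.1(a) gives $\|u^\dagger\|_{\mathcal U}\le2^{d/2}B$, and (12) completes the proof of Lemma 4. ∎

**Proof of Theorem 5.**

(i) We may assume $B\ge1$. Apply Lemma 4 with $v=u^*$, $\delta=3C_0\eta$ and $\alpha=dB^{2/d}/\delta^2$.

(ii) Put $\varepsilon=\eta^{1/(1+q\sigma)}$ and take $v$ from Lemma 2. Its rank is $\lessapprox\varepsilon^{-1/\rho}$, hence at most $C\eta^{-1/\rho}$. Its size is at most some $B$ with $1\le B\lessapprox\varepsilon^{-\sigma}$. With $\delta=3C_0\varepsilon$ and $\alpha=dB^{2/d}/\delta^2$, Lemma 4 gives
$$\mathcal E(u^\dagger)\lessapprox\varepsilon+\eta\,\varepsilon^{-q\sigma}=2\varepsilon .$$

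(iii) Take $v$ from Lemma 2 with $\varepsilon=\eta$. Its CP representation has rank at most $R$ and is also a TR representation. Put $\delta=3C_0\eta$ and $\alpha=\delta^{-2}$. By Step 2, $\Pi v$ is feasible and has objective at most $r_0^2+1$. Hence $\|u^\dagger\|_{\mathcal U}^2\le r_0^2+2$ and $\mathcal E_M(u^\dagger)\lesssim\delta$. Now use (12). ∎

**Proof of Proposition 6.** Put $e=u-u^*\in C^2(Q)$, $\xi=\mathcal P(u)-a$, and $e_t=\sqrt{e^2+t^2}$ for $t>0$. By convexity and the monotonicity of $\tau$,
$$-\Delta e_t\le-(e/e_t)\Delta e\le|\xi| .$$
Let $z\in H^1_0(Q)$ solve $-\Delta z=|e|$. Then $z\ge0$, and $\|z\|_{H^2}\lesssim\|e\|_{L^2}$ because $Q$ is convex (Grisvard, 1985). Green's formula and the trace theorem give
$$\int_Qe_t|e|=\int_Qz(-\Delta e_t)-\int_{\partial Q}e_t\,\partial_{\mathbf n}z\lesssim\|e\|_{L^2}\big(\|\xi\|_{L^2}+\|e_t\|_{L^2(\partial Q)}\big).$$
Letting $t\to0$ proves the first claim. The second follows from the interior estimate $\|e\|_{H^2(Q')}\lesssim\|\Delta e\|_{L^2(Q)}+\|e\|_{L^2(Q)}$. ∎

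## E Proof of Theorem 7

Fix a nonzero $\vartheta\in C_c^\infty(0,1)$, and put $\zeta(x)=\prod_{i\ge2}\sin\pi x_i$.

### E.1 Part (a)

Let $(t,t+g)\subset[\frac14,\frac34]$ contain the first coordinate of no interior point. We can always take $g\ge1/(2M+2)$. For small $c$, the two rank-one functions
$$\pm c\,g^{\beta-1/2}\,\vartheta\big((x_1-t)/g\big)\,\zeta(x)$$
have $\mathcal U$-norm at most $1$ and produce the same zero data. They are $\gtrsim g^\rho$ apart in $H^2(Q')$, so any rule has error $\gtrsim g^\rho$ on one of them.

For uniform points, divide $[\frac14,\frac34]$ into $\lceil M/\log M\rceil$ equal intervals. Each is empty with probability at least $M^{-1/2-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some interval is empty with probability $1-o(1)$. ∎

For part (b), we construct a solution all of whose accurate approximations have large size. We then show that its data can be fitted exactly at a smaller size, so that training prefers an inaccurate function.

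### E.2 Tensors that require large size

Label the coordinates by $\mathbb Z_d$. Choose $\mathbf k$ and $\gamma$ from the following table.

| Case | $\mathbf k$ | $\gamma$ |
|---|---|---|
| CP | $\mathbf 1$ | $(d-1)^2$ |
| TR, $d=2n$ | $e_0+e_n$ | $n$ |
| TR, $d=2n+1$, $\beta\le dm$ | $(2n-1)e_0+n(e_n+e_{-n})$ | $2n^2$ |
| TR, $d=2n+1$, $\beta>dm$ | $\mathbf 1$ | $n(n+1)$ |

In every case $k_0=|\mathbf k|_\infty$ and $\gamma=2\sigma\phi(\mathbf k)$. For an integer $K$, put $K_i=K^{k_i}$, $k=|\mathbf k|_1$ and $D=K^k$. We consider representations of tensors in $\bigotimes_i\mathbb R^{K_i}=\mathbb R^D$, with Euclidean norms.

**Lemma E.1.** *For large $K$ there is $T\in\{\pm D^{-1/2}\}^D$ with the following property. Every representation $F$, of any rank, of a tensor $X$ with $|X-T|\le\frac14$ has $\operatorname{size}(F)\gtrapprox K^{\gamma/2}$.*

*Proof.* We will show that for each fixed $c_1>0$ there is a cone $\mathcal C\subset\mathbb R^D$, the image of a polynomial map of degree at most $d$ in at most $c_1D$ variables, such that
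$$\operatorname{dist}(X,\mathcal C)\lessapprox K^{-\gamma/2}\operatorname{size}(F)\quad\text{for every representation $F$ of any $X$}. \tag{13}$$

**Step 1: (13) implies the lemma.** By Warren (1968), $D$ polynomials of degree at most $d$ in $p\le D$ variables take at most $(4edD/p)^p$ sign vectors with no zero entry. The same bound holds if zero counts as positive, as one sees by adding a small constant to each polynomial. For small $c_1$, the cone $\mathcal C$ therefore has at most $e^{D/16}$ sign vectors.

By Hoeffding's inequality, a random sign vector is within Hamming distance $D/4$ of a given one with probability at most $e^{-D/8}$. So some $T$ differs in sign from every element of $\mathcal C$ in more than $D/4$ places. Then $\operatorname{dist}(T,\mathcal C)\ge\frac12$, so $\operatorname{dist}(X,\mathcal C)\ge\frac14$, and (13) gives the lemma.

To prove (13) we may assume $\operatorname{size}(F)=1$. We use Maurey's lemma: if $X=\sum_rX_r$ with $\sum_r|X_r|\le t$, then some linear combination of at most $p$ of the $X_r$ is within $t/\sqrt p$ of $X$.

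**Step 2: CP format.** Let $t_1\ge t_2\ge\cdots$ be the norms of the rank-one terms. By AM–GM, $\sum_rt_r^{2/d}\le1$. Hence $t_p\le p^{-d/2}$ and $\sum_{r>p}t_r\le p^{1-d/2}$.

Keep the first $p$ terms and apply Maurey's lemma to the rest. This gives a tensor of rank at most $2p$ within $p^{-(d-1)/2}$ of $X$. Such tensors depend on $2pdK$ variables. Taking $p=\lfloor c_1K^{d-1}/(2d)\rfloor$ proves (13).

For $d=2$, a TR representation is a CP representation with the same penalty. It remains to treat TR with $d\ge3$.

**Step 3: splitting a ring into pieces.** Rescale so that $\|F^i\|\le1$ for all $i$. View $F^i$ as a family of real matrices $F^i_s$, $s\le K_i$. Edge $i$ joins cores $i$ and $i+1$.

The matrix $G_i=\sum_s(F^i_s)^\top F^i_s$ has trace at most $1$. An orthogonal change of basis on edge $i$ makes it diagonal with decreasing entries, and leaves $X$ and the other $G_{i'}$ unchanged. Its $l$-th entry is then at most $1/l$.

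Split the indices on each edge into the groups $2^j\le l<2^{j+1}$, $j\ge0$. Choosing one group on each edge gives $X=\sum_{\mathbf j}X_{\mathbf j}$. The cores $\tilde F^i$ of $X_{\mathbf j}$ have rank at most $2^{j_i}$ on edge $i$, and
$$\|\tilde F^i\|\le1,\qquad \sum_s(\tilde F^i_s)^\top\tilde F^i_s\preceq2^{-j_i}I. \tag{14}$$

A set $S$ of at least two edges cuts the ring into arcs $A$. Multiply the cores along $A$ to obtain a single core $F^A$ with entries in $\bigotimes_{i\in A}\mathbb R^{K_i}$. Use the second bound of (14) successively on all cores of the arc but the last, and the first bound on the last. This gives $\|F^A\|^2\le\prod_e2^{-j_e}$, where $e$ runs over the edges inside $A$.

By Lemma A.1(a), $X_{\mathbf j}$ is a sum of tensors that are elementary with respect to the arcs, with total norm at most
$$\prod_{e\notin S}2^{-j_e/2}. \tag{15}$$
Taking $S$ to be all edges but one gives $|X_{\mathbf j}|\le2^{-|\mathbf j|_\infty/2}$. So the pieces with $|\mathbf j|_\infty\ge J_0:=\lceil2\gamma\log_2K\rceil$ have total norm $\lesssim2^{-J_0/4}\le K^{-\gamma/2}$, and we discard them.

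**Step 4: two ways to compress a piece.** Put $L=\lceil dJ_0^d/c_1\rceil$. For each of the $J_0^d$ remaining indices $\mathbf j$, define $r_e\ge0$ by $K^{r_e}=L2^{j_e}$. Write $r(\cdot)$ for sums of $r_e$ over edges, $k(A)=\sum_{i\in A}k_i$, and $\partial A$ for the two edges bounding $A$. For a cut $S$, put $k_S=k-\max_Ak(A)$.

Step 5 shows that some cut $S$ satisfies one of the following.

- **(I)** $r(\partial A)+k(A)\le k$ for every arc $A$.
- **(II)** $k_S\ge1$ and $r(S^c)+k_S\ge\gamma$.

Under (I), each $F^A$ has at most $D/L^2$ real entries. So $X_{\mathbf j}$ is itself a polynomial in at most $dD/L$ variables.

Under (II), apply Maurey's lemma to (15) with $p=\lfloor K^{k_S}/L\rfloor$, which is positive for large $K$. The approximant is a polynomial in at most $p\,d\,K^{k-k_S}\le dD/L$ variables. Its error is $\lessapprox K^{-(r(S^c)+k_S)/2}\le K^{-\gamma/2}$.

These polynomial maps have degree at most $d$, their images are cones, and they depend on $\mathbf j$ but not on $X$. Their sum over $\mathbf j$ has at most $c_1D$ variables, and its image satisfies (13).

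**Step 5: existence of the cut.** Suppose that (I) fails for every cut. For $1\le t\le n$, let $S_t$ consist of the edges $\{t-1,t\}$ and $\{1-t,-t\}$.

*Even $d$.* Both arcs of $S_t$ have weight $1$, so $r(S_t)>1$. For $S=S_1$ we get $r(S^c)+k_S\ge(n-1)+1=\gamma$.

*Odd $d$ with $\mathbf k=(2n-1)e_0+n(e_n+e_{-n})$.* Here $k=4n-1$. The only edge outside all the $S_t$ is $e_*=\{n,-n\}$. The arcs of $S_t$ have weights $2n-1$ and $2n$, so $r(S_t)>2n-1$. The arcs of $S_t\cup\{e_*\}$ have weights $2n-1,n,n$. Hence, for each $t$,
$$r(S_t)>2n\quad\text{or}\quad r(S_t)+r_{e_*}>3n-1 .$$
If the first alternative holds for all $t\ge2$, take $S=S_1\cup\{e_*\}$. Then $r(S^c)+k_S\ge2n(n-1)+2n=\gamma$. Otherwise the second alternative holds for some $t\ge2$, and $S=S_1$ gives
$$r(S^c)+k_S\ge(3n-1)+(n-2)(2n-1)+(2n-1)=\gamma .$$

*Odd $d$ with $\mathbf k=\mathbf 1$.* For $n=1$ this is the previous case, so let $n\ge2$. Since (I) fails for the set of all edges, some two adjacent edges have $r$-sum greater than $2n$. Number the other edges consecutively $1,\dots,2n-1$.

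Each of the disjoint pairs $\{t,t+n\}$, $1\le t\le n-1$, cuts the ring into arcs of $n$ and $n+1$ vertices. So each has $r$-sum greater than $n$. Taking the first pair as $S$ gives $r(S^c)+k_S\ge2n+(n-2)n+n=\gamma$.

In every case $k_S\ge1$, so (II) holds. ∎

### E.3 Fitting the data at small size

**Lemma E.2.** *With probability $1-o(1)$ over the interior points $x_1,\dots,x_M$, the following holds for all inducing sets as in Theorem 7(b). Let $y\in\mathbb R^M$ have $y_j=0$ whenever $x_j\notin Q'$. Then the training model contains a function $v$ of CP rank at most $1+\log M$ and size $\lessapprox M^\rho|y|_\infty$, with $v=0$ on $\partial Q$ and $\Delta v(x_j)=y_j$ for all $j$.*

*Proof.* Write $x=(s,t,\dots)$ and $x_j=(s_j,t_j,\dots)$. Put $\ell=1/(M\log M)$, $z(x)=(s/\ell,\cos\pi t)$ and $z_j=z(x_j)$. Define
$$\mathcal N_j=\{i\ne j:|s_i-s_j|\le\ell\},\qquad P_j=\prod_{i\in\mathcal N_j}\frac3{|z_j-z_i|}.$$

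**Step 1: the event.** With probability $1-o(1)$, the following three statements hold.

1. Every interval of length $2\ell$ contains at most $\log M$ of the $s_j$.
2. The $s_j$ are $M^{-3}$-separated, and every $x_j$ is at distance at least $M^{-3}$ from $\partial Q$.
3. $\sum_{x_j\in Q'}P_j^2\le M\log M$.

By union bounds, the first fails with probability at most $M(2M\ell)^{\lfloor\log M\rfloor}=o(1)$, and the second with probability $O(1/M)$.

For the third, define $\tilde P_j$ like $P_j$ but with denominators $\max\{|z_j-z_i|,M^{-3}\}$. Under the second statement, $\tilde P_j=P_j$. Condition on $x_j\in Q'$. Then $|\cos\pi t-\cos\pi t_j|\gtrsim|t-t_j|$ for all $t\in[0,1]$. Each other point therefore contributes to $\tilde P_j^2$ an independent factor of mean at most
$$1+C\ell\int_{[-1,1]^2}\min\{|\xi|^{-2},M^6\}\,d\xi\le1+C'/M .$$
So $\mathbb E[\tilde P_j^2\mid x_j]\le e^{C'}$, and Markov's inequality gives the third statement.

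**Step 2: interpolating the source term.** Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set
$$g(x)=\sum_{x_j\in Q'}y_j\,\frac{\zeta(x)}{\zeta(x_j)}\,\chi\Big(\frac{s-s_j}{\ell}\Big)\prod_{i\in\mathcal N_j}\frac{\langle z(x)-z_i,\,z_j-z_i\rangle}{|z_j-z_i|^2}.$$
Then $g(x_j)=y_j$ for every $j$.

On the support of term $j$, each factor of the product is affine in $s/\ell$, with value and slope at most $3/|z_j-z_i|$ in modulus. There are fewer than $\log M$ factors. So the $s$-derivatives of term $j$ up to order $\rho$ are $\lessapprox|y_j|\ell^{-\rho}P_j$. Each support has volume at most $2\ell$, and at most $\log M$ of them overlap. Hence
$$\sum_{i\le\rho}\|\partial_s^ig\|_{L^2(Q)}^2\lessapprox|y|_\infty^2\,\ell^{1-2\rho}\sum_{x_j\in Q'}P_j^2\lessapprox M^{2\rho}|y|_\infty^2. \tag{16}$$

**Step 3: solving the equation.** As a function of $t$, $g$ is $\sin\pi t$ times a polynomial in $\cos\pi t$ of degree at most $\log M-1$. Therefore
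$$g=\sum_{1\le\nu\le\log M}g_\nu(s)\,\zeta_\nu,$$
where $\zeta_\nu$ is $\zeta$ with $\sin\pi t$ replaced by $\sin\nu\pi t$. By orthogonality and (16), $\|g_\nu\|_{H^\rho}\lessapprox M^\rho|y|_\infty$.

Solve $v_\nu''-\pi^2(\nu^2+d-2)v_\nu=g_\nu$ with $v_\nu(0)=v_\nu(1)=0$. The energy estimate and repeated differentiation of this equation give $\|v_\nu\|_{H^\beta}\lessapprox\|g_\nu\|_{H^\rho}$.

The function $v_0=\sum_\nu v_\nu(s)\zeta_\nu$ vanishes on $\partial Q$ and satisfies $\Delta v_0=g$. It has rank at most $\log M$. By Lemma A.1, it has size $\lessapprox M^\rho|y|_\infty$.

**Step 4: passing to the inducing sets.** Put $\Lambda u=(\Delta u(x_j))_j$. For $y'\in\mathbb R^M$, define
$$\Theta y'=\zeta(x)\sum_jy'_j\,\frac{(s-s_j)^2}{2\zeta(x_j)}\,\chi\big(M^3(s-s_j)\big).$$
This function has rank one and vanishes on $\partial Q$. By the second statement of Step 1, $\Lambda\Theta=I$ and $\|\Theta y'\|_{\mathcal U}\le M^{C_1}|y'|_\infty$ for a constant $C_1$.

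By (7), $|\Lambda(I-\Pi)u|_\infty\lesssim N^{-1/2}\|u\|_{\mathcal U}$. For $N\ge M^{2C_1+1}$ and large $M$, the matrix $\Lambda\Pi\Theta$ is therefore within $\frac12$ of the identity as an operator on $\ell^\infty$. Set
$$v=\Pi v_0+\Pi\Theta(\Lambda\Pi\Theta)^{-1}\Lambda(I-\Pi)v_0 .$$
Then $\Lambda v=\Lambda v_0=y$. The second term has rank one and norm $\lesssim\|v_0\|_{\mathcal U}$. Each $\Pi_i$ preserves values at $0$ and $1$, so $v=0$ on $\partial Q$. Lemma A.1 gives the size bound. ∎

### E.4 Part (b)

Let $K\le M$ be large, and take $T$ from Lemma E.1. Write $\phi=\phi(\mathbf k)$. For $0\le l<K_i$, put
$$\vartheta_{i,l}(t)=K_i^{1/2-\beta}\,\vartheta\big(2K_i(t-\tfrac14)-l\big).$$
For fixed $i$, these functions have disjoint supports in $[\frac14,\frac34]$. They satisfy $\|\vartheta_{i,l}^{(s)}\|_{L^2}\asymp K_i^{s-\beta}$ for $0\le s\le2\beta$. Define
$$u^*=c\sum_{\mathbf l}T_{\mathbf l}\bigotimes_i\vartheta_{i,l_i}.$$
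For a small constant $c$, we have $\|u^*\|_{\mathcal U}\le1$. The function $u^*$ is supported in $Q'$, and $\|\Delta u^*\|_\infty\lesssim K^{-\phi}$.

Apply Lemma E.2 with $y_j=\Delta u^*(x_j)$. It gives a competitor with $\mathcal E_M=0$, available in both formats. For every $\delta$ and $\alpha$, each minimizer therefore satisfies
$$\operatorname{size}(F^\dagger)\lessapprox M^\rho K^{-\phi}. \tag{17}$$

Define $\Phi_i:\mathcal G^i\to\mathbb R^{K_i}$ by
$$(\Phi_if)_l=\frac{\langle f^{(\beta)},\vartheta_{i,l}^{(\beta)}\rangle_{L^2}}{\|\vartheta_{i,l}^{(\beta)}\|_{L^2}^2}.$$
Integration by parts and disjointness of the supports show that, for $0\le s\le\beta$, $\Phi_if$ is obtained from $f^{(s)}\in L^2(\frac14,\frac34)$ by a map of norm $\lesssim K_i^{\beta-s}$. Let $\Phi=\bigotimes_i\Phi_i$, so that $\Phi u^*=cT$.

Taking $s=\beta$ in every coordinate shows that $\Phi u^\dagger$ has a representation of size $\lesssim\operatorname{size}(F^\dagger)$ in the same format. Taking $s=2$ in coordinate $0$ and $s=0$ in the others gives
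$$|\Phi u^\dagger-cT|\lesssim K^\phi\,\|u^\dagger-u^*\|_{H^2(Q')} .$$

Suppose that $\|u^\dagger-u^*\|_{H^2(Q')}\le c'K^{-\phi}$, where $c'$ is a small constant. Then $|c^{-1}\Phi u^\dagger-T|\le\frac14$, and Lemma E.1 gives $\operatorname{size}(F^\dagger)\gtrapprox K^{\gamma/2}=K^{\sigma\phi}$. Together with (17), this yields
$$K^{(1+\sigma)\phi}\le M^\rho(\log M)^{C_2},$$
with $C_2$ independent of $K$ and $M$.

Choose $K$ to be the least integer that violates this inequality. Then $K\to\infty$, and $K\le M$ for large $M$ because $\phi>\rho$. The supposition must fail for this $K$. Hence
$$\|u^\dagger-u^*\|_{H^2(Q')}>c'K^{-\phi}\gtrapprox M^{-\rho/(1+\sigma)}. \qquad ∎$$

## F Limitation

- Like the guarantee of Yuan et al., Theorem 5 concerns global optimization, and we do not prove that ALS reaches an optimum. Inequality (12) does apply to every iterate.
- We assume the differential structure (A2) in place of their abstract Lipschitz bound on $\mathcal P$ and $\mathcal B$, so neither set of hypotheses contains the other.
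- Our constants may grow exponentially with $d$.
- We do not know whether the exponent in Theorem 5(ii) is sharp for $q>1$.
- Theorem 7(b) concerns the residual and the interior $H^2$ error, with fine inducing sets. It does not exclude faster rates in weaker norms, or with coarse inducing sets that act as a second regularizer.
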